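# A Counting Proof for Risk-Sensitive Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liang, Kallus and Sun reduce reinforcement learning with an optimized certainty equivalent (OCE) objective to optimistic risk-neutral learning, and deduce a regret bound for exogenous block MDPs. We give a short, self-contained proof of the reduction and the bound. When all of the learner's policies are replayed on the same random seeds, an exogenous block MDP becomes tabular, so a harmonic sum replaces the coverability analysis. We also show that the exogenous bound needs a correction, because finitely many returns do not imply finitely many budgets. Our proof covers the original algorithm under the finiteness condition that the original analysis uses. After one change to the confidence test, the same proof gives a stronger bound with no discreteness assumption.

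## 1 Introduction

Risk-sensitive reinforcement learning (RL) judges a policy $\pi$ by a risk measure of its return $Z=\sum_{h=1}^H r_h$. Conditional value-at-risk (CVaR) and entropic risk are both optimized certainty equivalents (Ben-Tal and Teboulle, 2007): for a suitable utility $u$, they take the form
$$
\mathrm{OCE}_u(\pi):=\sup_{b\in\mathbb R}\{b+\mathbb E_\pi[u(Z-b)]\}.
$$

Wang et al. (2024), henceforth WLKS, optimize this objective by running an optimistic risk-neutral oracle in an MDP augmented with a budget. Their main result has two parts. An abstract reduction (their Theorem 3.2) bounds the OCE regret by the oracle's regret. Its application to the oracle GOLF (their Theorem 3.6) asserts regret
$$
\widetilde O\Big(V_{\max}H\sqrt{|\mathcal B||\mathcal Z^{\rm en}||\mathcal A|K\log(|\mathcal F|/\delta)}\Big) \tag{1}
$$
in exogenous block MDPs (Ex-BMDPs), where $\mathcal B$ is a finite set containing all returns.

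Nearly all of the difficulty is in (1). Its derivation imports two Freedman-type lemmas from Jin et al. (2021). From Xie et al. (2023) it imports a burn-in and potential argument, the equivalence of coverability with cumulative reachability, and a coverability bound for Ex-BMDPs. A further lemma transfers coverability to the augmented MDP.

We replace this chain by a telescoping sum, one supermartingale and a count. The only probabilistic inequalities we quote are Hoeffding's lemma and Ville's inequality. Our contributions are as follows.

1. We prove the reduction in one display, without the optimality theorem for the augmented MDP. This is a modest shortening of an already short argument. (Section 3.2)
2. We prove the Ex-BMDP bound from first principles and with explicit constants. The proof uses no occupancy densities, covering distribution or burn-in phase. This is the main simplification. (Section 3.3)
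3. We show that (1) is false for the algorithm and hypotheses exactly as printed (Section 4). Theorem 2 repairs it in two ways. Part (a) keeps the algorithm and states the hypothesis that the WLKS proof uses. Part (b) changes the confidence test and removes both the discreteness assumption and the factor $|\mathcal B|$.

We do not treat the separate policy-gradient results of WLKS.

### 1.1 Related Works

**Coverability.** The closest analysis is that of Xie et al. (2023), which is reused or adapted by Amortila et al. (2024), Mhammedi et al. (2024) and Chen et al. (2025). Its burn-in phase can be traded for a regularizer, as is routine for elliptical potentials. One must then still construct a measure dominating all occupancies and prove a potential bound for densities. Lemma 4 replaces both steps. It is specific to Ex-BMDPs, whereas coverability applies more widely.

**Counting and replay.** The counterfactual counts in Lemma 4, and their use with Cauchy–Schwarz, come from the contextual bandit analysis of Xu and Zeevi (2020). Making an MDP deterministic by fixing its seeds is the device of Ng and Jordan (2000). Jia et al. (2023) count reachable pairs in deterministic MDPs to define spanning capacity. Our observation is that the seeds of an Ex-BMDP can serve as the context of Xu and Zeevi. The learner never needs to see them.

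**Confidence sets and budgets.** The telescoping step is standard (Jiang et al., 2017), as is the exponential-moment treatment of least squares (see Zhang, 2023). The budget construction for CVaR is due to Bäuerle and Ott (2011). Reusing a transition under a different goal or budget is a familiar practical device (Andrychowicz et al., 2017; Pires et al., 2025). Choosing a separate test for each pair of candidates is in the spirit of Scheffé tournaments (Devroye and Lugosi, 2001).

## 2 Preliminaries

The MDP has horizon $H$, a finite action set $\mathcal A$ and a fixed initial state $s_1$. At step $h$ it draws $r_h\sim R_h(s_h,a_h)$ and $s_{h+1}\sim P_h(s_h,a_h)$. Rewards are nonnegative, and $Z\le1$ almost surely under every policy. Policies may depend on the history. Spaces are standard Borel, and the maximizers that an algorithm selects are assumed to exist and be measurable.

As usual, $u$ is concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. Its scale is $V_{\max}:=\max_{|t|\le1}|u(t)|<\infty$. Write
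$$
V^\pi(b):=\mathbb E_\pi[u(Z-b)],\qquad \mathrm{OCE}_u^\star:=\sup_\pi \mathrm{OCE}_u(\pi).
$$
A learner that plays $\pi^1,\dots,\pi^K$ has regret
$$
\mathrm{Reg}(K):=\sum_{k=1}^K\big(\mathrm{OCE}_u^\star-\mathrm{OCE}_u(\pi^k)\big).
$$

Fix a set $I\subseteq[0,1]$ of initial budgets such that
$$
\mathrm{OCE}_u^\star=\sup_{\pi,\;b\in I}\{b+V^\pi(b)\}. \tag{2}
$$
WLKS use $I=[0,1]$, which always satisfies (2); see Appendix A.

### 2.1 The Augmented MDP

The augmented state is $(s_h,b_h)$. The learner chooses $b_1\in I$, the budget evolves by $b_{h+1}=b_h-r_h$, and the only payoff is $u(-b_{H+1})=u(Z-b_1)$. An augmented policy together with an initial budget is a history-dependent policy in the original MDP.

For a function $f(s,b,a)$ with $b\in[-1,1]$, set
$$
\bar f(s,b):=\max_a f(s,b,a),\qquad
\mathcal T_hf(s,b,a):=\mathbb E\big[\bar f(s_{h+1},b-r_h)\mid s_h=s,\,a_h=a\big].
$$
So that $\mathcal T_h$ is defined everywhere, a budget below $-1$ is read as $-1$. This never occurs on an actual trajectory.

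## 3 The Optimistic Meta-Algorithm

We first recall the meta-algorithm of WLKS.

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Obtain from the oracle an estimate $\widehat V_k(b)$ of the best value at $(s_1,b)$.
> 2. Choose $\hat b_k\in\arg\max_{b\in I}\{b+\widehat V_k(b)\}$.
> 3. Give $\hat b_k$ to the oracle and run its policy from $(s_1,\hat b_k)$. Call the resulting history-dependent policy $\pi^k$.

**Definition 1 (Optimistic oracle).** An oracle is optimistic, with slacks $\varepsilon_k$ and regret $\mathrm{Reg}_{\rm Opt}(K)$, if

- **(O1)** $\widehat V_k(b)\ge V^\pi(b)-\varepsilon_k$ for all $k$, all $\pi$ and all $b\in I$;
- **(O2)** $\sum_k\big(\widehat V_k(\hat b_k)-V^{\pi^k}(\hat b_k)\big)\le V_{\max}\mathrm{Reg}_{\rm Opt}(K)$.

**Theorem 1 (Reduction; WLKS, Theorem 3.2).** *With an optimistic oracle, Algorithm 1 satisfies*
$$
\mathrm{Reg}(K)\le V_{\max}\mathrm{Reg}_{\rm Opt}(K)+\sum_{k=1}^K\varepsilon_k .
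$$

### 3.1 Regret in Exogenous Block MDPs

**Definition 2 (Ex-BMDP; Efroni et al., 2022).** The state is emitted as $s_h\sim o_h(z_h^{\rm en},z_h^{\rm ex})$ from a latent pair, which an unknown decoder recovers from $s_h$. The two components move independently, by $z^{\rm en}_{h+1}\sim P_h^{\rm en}(z_h^{\rm en},a_h)$ and $z^{\rm ex}_{h+1}\sim P_h^{\rm ex}(z_h^{\rm ex})$. At each step, $z_h^{\rm en}$ has at most $|\mathcal Z^{\rm en}|$ possible values. The exogenous space is unrestricted.

The learner has a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions of $(s,b,a)$ with values in $[-V_{\max},V_{\max}]$. Let $\mathcal F_{H+1}$ contain only $f_{H+1}(s,b,a):=u(-b)$.

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h\le H$.

GOLF keeps a candidate $f\in\mathcal F_h$ unless some competitor $g\in\mathcal F_h$ fits the data much better. We consider two choices of the budget $c$ at which a sample $(s,b,a,r,s')$ is used to compare them.

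- **Logged test:** $c=b$. Here we call $x=(s,b,a)$ the *input* of the sample.
- **Relabelled test:** $c$ maximizes $|f-g|(s,\cdot,a)$ over $[-1,1]$, with the same choice for $(f,g)$ and $(g,f)$. Here the input is $x=(s,a)$.

Appendix A covers the case where this maximum is not attained. In both tests, $c$ is determined by $x$ and the unordered pair $\{f,g\}$, and
$$
\Delta_{f,g}(x):=|f-g|(s,c,a)\ \ge\ |f-g|(s,b,a). \tag{3}
$$

For $f'\in\mathcal F_{h+1}$, define the loss difference before round $k$ by
$$
D_h^k(f,g;f'):=\sum_{i<k}\Big[\big(f(s_h^i,c^i,a_h^i)-y^i\big)^2-\big(g(s_h^i,c^i,a_h^i)-y^i\big)^2\Big].
$$
Here $c^i$ is the test budget for the step-$h$ sample of round $i$, and $y^i:=\bar f'(s_{h+1}^i,c^i-r_h^i)$. Swapping $f$ and $g$ changes the sign of $D_h^k$.

> **Algorithm 2 (GOLF oracle).** In round $k$:
> 1. Let $\mathcal F^k$ consist of all $f\in\mathcal F$ with $D_h^k(f_h,g;f_{h+1})\le V_{\max}^2\beta$ for every $h$ and every $g\in\mathcal F_h$.
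> 2. Report $\widehat V_k(b)=\max_{f\in\mathcal F^k}\bar f_1(s_1,b)$.
> 3. Given $\hat b_k$, take $f^k\in\mathcal F^k$ attaining $\widehat V_k(\hat b_k)$ and act greedily with respect to it.

If $\mathcal F^k$ is empty, the learner acts arbitrarily. With the logged test, this is the oracle of WLKS, with the threshold measured in units of $V_{\max}^2$.

**Theorem 2 (Ex-BMDP bound).** *Consider an Ex-BMDP satisfying Assumption 1. Let $\delta\in(0,1)$ and $\beta\ge4\log(H|\mathcal F|/\delta)$. With probability at least $1-\delta$, Algorithm 1 with Algorithm 2 as its oracle satisfies*
$$
\mathrm{Reg}(K)\le V_{\max}H\sqrt{M|\mathcal Z^{\rm en}||\mathcal A|\,K\,(6\beta+4)(1+\log K)},
$$
*where $M$ is as follows.*

*(a) For the logged test, $M$ is any number for which there are sets $\mathcal B_h(s)$, each of size at most $M$, with $b_h\in\mathcal B_h(s_h)$ almost surely under every policy played.*

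*(b) For the relabelled test, $M=1$, whatever the reward distributions.*

The WLKS proof treats the budget as taking $|\mathcal B|$ values. Under that condition, part (a) gives (1). Part (b) gives (1) under their printed hypotheses, and does so without the factor $|\mathcal B|$.

### 3.2 Proof for the Reduction (Theorem 1)

For every $\pi$ and $b\in I$,
$$
b+V^\pi(b)-\varepsilon_k\ \le\ \hat b_k+\widehat V_k(\hat b_k)\ \le\ \mathrm{OCE}_u(\pi^k)+\widehat V_k(\hat b_k)-V^{\pi^k}(\hat b_k).
$$
The first inequality uses (O1) and the choice of $\hat b_k$. The second is the definition of the OCE. Take the supremum over $(\pi,b)$ using (2), sum over $k$, and apply (O2). ∎

### 3.3 Proof for the Ex-BMDP Bound (Theorem 2)

Let $\mathbb E_k$ denote expectation over a fresh episode of $\pi^k$ with initial budget $\hat b_k$, with everything produced by the learner held fixed. Let $x_h$ be the input at step $h$ of that episode.

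**Lemma 3 (Concentration).** *With probability at least $1-\delta$, for all $k$, $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, the function $g=\mathcal T_hf'$ satisfies*
$$
D_h^k(f,g;f')\ \ge\ \frac13\sum_{i<k}\mathbb E_i\big[\Delta_{f,g}(x_h)^2\big]-V_{\max}^2\beta .
$$

*Proof.* By scaling, take $V_{\max}=1$. Fix $(h,f,f')$. The $i$-th summand of $D_h^k$ equals
$$
X_i=d^2-2d\xi,\qquad d:=(f-g)(s_h^i,c^i,a_h^i),\quad \xi:=y^i-g(s_h^i,c^i,a_h^i).
$$
Condition on the history up to and including $a_h^i$. This fixes $c^i$ and $d$. Since $g=\mathcal T_hf'$, the variable $\xi$ has mean zero, and it lies in an interval of length $2$. Hoeffding's lemma states that such a variable satisfies $\mathbb E e^{t\xi}\le e^{t^2/2}$. The conditional mean of $e^{-X_i/4}$ is therefore at most
$$
e^{-d^2/4+d^2/8}=e^{-d^2/8}\le1-d^2/12 .
$$
The last inequality holds at $d^2=0$ and $d^2=4$, and hence between them by convexity.

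Averaging over round $i$ gives
$$
\mathbb E\big[e^{-X_i/4}\mid\text{rounds before }i\big]\le\exp\big(-\tfrac1{12}\mathbb E_i[\Delta_{f,g}(x_h)^2]\big).
$$
So $\exp\big(\frac1{12}\sum_{i<k}\mathbb E_i[\Delta_{f,g}(x_h)^2]-\frac14D_h^k\big)$ is a nonnegative supermartingale in $k$, starting at $1$. By Ville's inequality, the probability that it ever exceeds $e^{\beta/4}$ is at most $e^{-\beta/4}$. A union bound over the at most $H|\mathcal F|$ triples $(h,f,f')$ finishes the proof. ∎

The next lemma is the only place where the Ex-BMDP structure enters. Put $C:=M|\mathcal Z^{\rm en}||\mathcal A|$.

**Lemma 4 (Replay).** *Fix $h$ and the policies $\pi^1,\dots,\pi^K$ with their initial budgets. If functions $\Delta_1,\dots,\Delta_K$ satisfy $\sum_{i\le k}\mathbb E_i[\Delta_k(x_h)^2]\le\gamma$ for every $k$, then*
$$
\sum_{k=1}^K\mathbb E_k[\Delta_k(x_h)]\le\sqrt{CK\gamma(1+\log K)} .
$$

*Proof.* Write each latent transition, emission and reward as a function of its arguments and its own independent uniform seed. Draw the seeds once and run all $K$ policies on them. Each run has the correct law. Let $x^k$ be the input of run $k$ at step $h$.

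The exogenous chain ignores actions, so all runs share $z_h^{\rm ex}$. They also share the emission seed, so their states $s_h$ differ only through $z_h^{\rm en}$. Each state goes with at most $M|\mathcal A|$ inputs. Hence $x^1,\dots,x^K$ almost surely take at most $C$ distinct values.

Let $n_k:=\#\{i\le k:x^i=x^k\}$. Then
$$
\sum_k\frac1{n_k}\le C(1+\log K),\qquad n_k\,\Delta_k(x^k)^2\le\sum_{i\le k}\Delta_k(x^i)^2 .
$$
The first bound holds because each distinct value contributes one harmonic sum. The second holds because $n_k$ of the terms on the right equal $\Delta_k(x^k)^2$. Taking expectations over the seeds and applying Cauchy–Schwarz,
$$
\Big(\mathbb E\sum_k\Delta_k(x^k)\Big)^2\le\mathbb E\Big[\sum_k\frac1{n_k}\Big]\;\mathbb E\Big[\sum_kn_k\Delta_k(x^k)^2\Big]\le C(1+\log K)\cdot K\gamma .\qquad∎
$$

*Proof of Theorem 2.* For any $f\in\mathcal F$, any policy $\pi$ and any $b_1\in I$, telescoping gives
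$$
\begin{aligned}
\bar f_1(s_1,b_1)-V^\pi(b_1)
&=\sum_{h=1}^H\mathbb E_\pi\big[\bar f_h(s_h,b_h)-\bar f_{h+1}(s_{h+1},b_{h+1})\big]\\
&\ge\sum_{h=1}^H\mathbb E_\pi\big[(f_h-\mathcal T_hf_{h+1})(s_h,b_h,a_h)\big],
\end{aligned} \tag{4}
$$
with equality when $\pi$ is greedy for $f$. We verify (O1) and (O2) on the event of Lemma 3.

**Optimism.** Set $Q_{H+1}:=f_{H+1}$ and $Q_h:=\mathcal T_hQ_{h+1}$. Completeness gives $Q\in\mathcal F$. For every $g\in\mathcal F_h$, Lemma 3 gives
$$
D_h^k(Q_h,g;Q_{h+1})=-D_h^k(g,Q_h;Q_{h+1})\le V_{\max}^2\beta .
$$
Thus $Q\in\mathcal F^k$. Applying (4) to $Q$ shows that $\widehat V_k(b)\ge\bar Q_1(s_1,b)\ge V^\pi(b)$. This is (O1) with $\varepsilon_k=0$.

**Regret.** Let $\Delta_{h,k}:=\Delta_{f,g}$ for $f=f_h^k$ and $g=\mathcal T_hf_{h+1}^k\in\mathcal F_h$. Since $f^k\in\mathcal F^k$, Lemma 3 gives
$$
\sum_{i<k}\mathbb E_i[\Delta_{h,k}(x_h)^2]\le6\beta V_{\max}^2 .
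$$
The term $i=k$ adds at most $4V_{\max}^2$. So for each $h$, Lemma 4 applies to the realized policies with $\gamma=(6\beta+4)V_{\max}^2$. By the equality case of (4), then (3), then Lemma 4,
$$
\sum_k\big(\widehat V_k(\hat b_k)-V^{\pi^k}(\hat b_k)\big)
\le\sum_{h,k}\mathbb E_k[\Delta_{h,k}(x_h)]
\le V_{\max}H\sqrt{CK(6\beta+4)(1+\log K)} .
$$
This is (O2), and Theorem 1 completes the proof. ∎

## 4 A Counterexample with Discrete Returns

WLKS state (1) for the logged test with $I=[0,1]$, assuming completeness and that returns lie in a finite set $\mathcal B$. Their coverability lemma (Lemma D.7) counts a sum over budgets as having $|\mathcal B|$ terms, although the initial budget ranges over an interval. The following example shows that the hypothesis or the algorithm has to change.

**Proposition 5.** *For every $K$, there is an instance satisfying Assumption 1 with*
$$
H=|\mathcal Z^{\rm en}|=V_{\max}=1,\qquad|\mathcal A|=|\mathcal B|=2,\qquad|\mathcal F|=K+1,
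$$
*on which the logged test with $I=[0,1]$ and any $\beta\ge0$ has regret $K$.*

*Proof.* Take a single state, which we omit from the notation, and let $u(t)=t$. Action $a\in\{0,1\}$ pays exactly $a$. Then $Q:=\mathcal T_1f_2$ satisfies $b+Q(b,a)=a$ for $b\in[0,1]$. For $j=1,\dots,K$, let $q_j$ agree with $Q$ except that $q_j(j/K,0)=1$. The class $\{Q,q_1,\dots,q_K\}$ is complete because it contains $Q$.

At the start of any round $k\le K$, some budget $j/K$ has not been played. The function $q_j$ has zero loss, so it belongs to $\mathcal F^k$. The maximum of $b+f(b,a)$ over $f\in\mathcal F^k$, $b\in I$ and $a$ therefore exceeds $1$. But $b+f(b,1)=1$ for every $f$ and every $b\in I$. So the learner plays action $0$ and loses $1$ in every round. ∎

On this instance, (1) would give regret $\widetilde O(\sqrt K)$. The relabelled test avoids the failure because each sample of action $0$ counts against every $q_j$ at once.

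## 5 Conclusion

The optimistic OCE guarantee for exogenous block MDPs follows from a telescoping sum, a one-sided concentration bound and a harmonic count on common seeds. The count also explains the cost of augmentation: the original oracle pays for each budget that can accompany a state. Comparing two candidates at the budget where they disagree most removes that cost. Like GOLF itself, the relabelled oracle is not computationally efficient in general.

# Appendices

## A More Details on the Setup

**Initial budgets.** The function $t\mapsto u(t)-t$ is concave and is maximized at $0$. Hence $b\mapsto b+u(z-b)$ is nondecreasing for $b\le z$ and nonincreasing for $b\ge z$. Since $Z\in[0,1]$, the set $I=[0,1]$ satisfies (2).

For CVaR with returns in a finite set $\mathcal B$, the map $b\mapsto b+V^\pi(b)$ is also piecewise linear with breakpoints in $\mathcal B$. So $I=\mathcal B$ satisfies (2) as well. If $I=\mathcal B=\{0,1/n,\dots,1\}$ and all rewards lie on this grid, then Theorem 2(a) applies with $M=2n+1<2|\mathcal B|$.

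**Unattained maxima.** The relabelled test may use any budget at which $|f-g|(s,\cdot,a)$ reaches at least half of its supremum, chosen symmetrically in $f$ and $g$. Then (3) holds with $2\Delta_{f,g}$ on the left. Lemmas 3 and 4 are unchanged, and the bound in Theorem 2(b) doubles.

**The regression target.** The GOLF loss displayed by WLKS subtracts a per-step reward. To agree with their Bellman operator and terminal convention, this must be read as the augmented reward, which is zero. Proposition 5 holds under either reading, since every reward observed there is zero.

## B What Discrete Returns Give for the Original Algorithm

Suppose that $Z\in\mathcal B$ almost surely under every policy, and let $m$ be the number of distinct initial budgets played. Then Theorem 2(a) holds with $M=m|\mathcal B|$. This $M$ may depend on the run, because Lemma 4 is applied after the policies have been realized.

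To verify the claim, fix $h$ and an action $a_0$. Let $Y_s$ be the reward collected from step $h$ onward when starting at $s$ and always playing $a_0$. Define
$$
W_h(s):=\{w: w+Y_s\in\mathcal B\text{ almost surely}\}.
$$
This set has at most $|\mathcal B|$ elements. Otherwise, some realization of $Y_s$ would translate $|\mathcal B|+1$ of them into $\mathcal B$.

Any policy can switch to $a_0$ from step $h$ onward, and its return must still lie in $\mathcal B$. By the Markov property, $\sum_{t<h}r_t\in W_h(s_h)$ almost surely. We may therefore take
$$
\mathcal B_h(s)=\{\hat b_k-w: k\le K,\ w\in W_h(s)\},
$$
which has at most $m|\mathcal B|$ elements. Proposition 5 shows that the dependence on $m$ cannot be removed.
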